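# Dimension-Free Stability for L1 Feature Weighting Is Attainable, but Not With a Single Convex Regularizer

Claude

*Autonomous unpublished manuscript*

***Abstract*—Feature weighting as regularized energy-based learning (FREL) stabilizes feature weights by regularization and subsampling. We determine the limit of these two devices. The setting is that of the original stability analysis, with the log loss and $n$ margin vectors in $[-1,1]^d$. An algorithm must minimize the L1 objective, with penalty $\gamma\le 1/8$, to within a small $\varepsilon$. For $d\ge3$ and $\gamma\varepsilon n\ge1$, the best uniform weighting stability over all convex regularizers and all subsample sizes has order $\sqrt{\min\{\log d,\gamma\varepsilon n\}}/(\gamma^2\varepsilon n)$. The best over all algorithms has order $1/(\gamma^2\varepsilon n)$, independently of $d$, and is attained by averaging over bounded perturbations of the regularizer. For fixed $\gamma$ and $\varepsilon$, the best dimension-free rates are therefore $n^{-1/2}$ within the FREL framework and $n^{-1}$ outside it.**

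***Index Terms*—Ensemble, feature weighting, lower bound, regularization, uniform weighting stability.**

## I. Introduction

Feature weights are often read as findings, for example as evidence that certain genes matter for a disease. Such a reading is unsafe if deleting one sample changes the weights substantially. Since the number of features $d$ may far exceed the number of samples $n$, it matters how a stability guarantee depends on $d$.

Li *et al.* [1] introduced FREL and bounded the Euclidean change in its weights under the deletion of one sample. Their bound for the L2 regularizer is proportional to the Euclidean norm of a margin vector, which can be $\sqrt d$ for normalized features. Their bound for the L1 regularizer also contains $\sqrt d$ and assumes a strongly convex empirical loss. They further showed that a subsampling ensemble multiplies the bound of its base algorithm by the sampling rate. This leaves a question: at a given accuracy, can some regularizer and some sampling rate remove the dimension?

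Stability through strong convexity goes back to Bousquet and Elisseeff [2], and stability of the weights themselves is also called argument stability [3]. Exact L1 minimization is unstable [4], while regularizers adapted to the L1 geometry give bounds that are logarithmic in $d$ [5]. For a linear objective on the simplex, the soft-max function of Epasto *et al.* [6] has a dimension-free Lipschitz constant from $\ell_\infty$ to $\ell_2$. Recent work treats stability-constrained mean estimation and nonparametric regression [7], general guarantees for ensembles [8], [9], and the reproducibility of selected features across independent data sets [10]. To our knowledge, these results give neither a Euclidean lower bound for all convex regularizers nor a dimension-free $1/n$ rate for the L1-penalized log loss.

We prove both. The main result is that every accurate FREL algorithm with a convex regularizer loses a factor $\sqrt{\log d}$ whenever $\log d\le\gamma\varepsilon n$, whatever its sampling rate. An explicit regularizer matches this bound. An ensemble over perturbed regularizers removes the factor and is optimal among all algorithms.

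The lower bound starts from the classical use of martingales to find nearly flat segments of convex functions [11], [12]. Its new steps are to find such a segment along which one individual weight also moves, and to build a training set that drives the solution along it despite subsampling. The upper bounds use known tools. Randomized penalties appear in [13], averaged perturbed minimizers are analyzed by integration by parts in [14] and [15], and our perturbation density is the classical minimizer of Fisher information on an interval [16].

Section II describes the algorithms, and Section III states the results. Section IV compares the bounds, and Section V concludes. The proofs are in the appendices.

## II. Regularized and Ensemble Feature Weighting

### A. Objective and Accuracy

FREL assigns to each sample $x_i$ the margin vector
$$z_i=|x_i-N_{\mathcal H}(x_i)|-|x_i-N_{\mathcal M}(x_i)|,$$
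where $N_{\mathcal H}$ and $N_{\mathcal M}$ give the nearest samples with the same label and with a different label. For features in $[0,1]$, we have $z_i\in[-1,1]^d$. As in the analysis of [1, Sec. III], deleting a sample leaves the other margin vectors fixed. We therefore take a training set to be an arbitrary list $D=(z_1,\dots,z_n)$ of vectors in $[-1,1]^d$.

With $L(t)=\log(1+e^t)$, the L1 objective is
$$L_D(w)=\frac1n\sum_{i=1}^nL(z_i^Tw)+\gamma\|w\|_1.\tag{1}$$
A constant algorithm is perfectly stable, so algorithms must be compared at equal accuracy.

*Definition 1:* An algorithm $D\mapsto w_D$ is *$\varepsilon$-accurate* if $L_D(w_D)\le\min_wL_D(w)+\varepsilon$ for every $D$.

### B. FREL With a General Regularizer

*Definition 2:* Let $\mathcal R:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be proper, convex, and lower semicontinuous, and let $1\le k\le n$. For each $k$-element set $I\subseteq\{1,\dots,n\}$, let
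$$w_{D(I)}\in\operatorname{argmin}_w\ \frac1k\sum_{i\in I}L(z_i^Tw)+\mathcal R(w).\tag{2}$$
Minimizers are assumed to exist, and ties are broken using only the subsample. The algorithm *$(\mathcal R,k)$-FREL* outputs the average of $w_{D(I)}$ over all $I$.

The case $k=n$ is ordinary regularized minimization. The case $k<n$ is the expected ensemble of [1, Def. 5]. Both $\mathcal R$ and $k$ may depend on $n,d,\gamma,\varepsilon$. The regularizer need not be smooth, separable, or symmetric, and it may encode constraints.

### C. Perturbed Ensemble

For $d\ge3$, put $p=1+1/\log d$, $\lambda=\gamma^2\varepsilon/4$, and $\eta=\gamma\varepsilon/4$. For $\xi\in[-1,1]^d$, let $w_D(\xi)$ be the unique minimizer of
$$H_D(w,\xi)=L_D(w)+\lambda\left(\|w\|_2^2+\|w\|_p^2\right)+\eta\,\xi^Tw.\tag{3}$$
For fixed $\xi$, this is a FREL algorithm with a convex regularizer and $k=n$.

**Algorithm 1** Perturbed Ensemble

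*Step 1.* Input $D$, $\gamma$, $\varepsilon$, and the number of members $m$.

*Step 2.* Draw $\xi_1,\dots,\xi_m\in[-1,1]^d$, with all coordinates independent and of density $\cos^2(\pi x/2)$.

*Step 3.* For $t=1,\dots,m$, compute $w_D(\xi_t)$ from (3).

*Step 4.* Output $w_D^{(m)}=\frac1m\sum_tw_D(\xi_t)$.

Its expectation $\bar w_D=\mathbb E_\xi w_D(\xi)$ is a deterministic algorithm.

## III. Stability Analysis

Let $D^{\setminus i}$ be $D$ with $z_i$ replaced by zero. A zero margin contributes a constant to the objective, so this is the deletion used in [1, eqs. (14), (16)].

*Definition 3 ([1]):* An algorithm has *uniform weighting stability bound* $\beta$ if $\|w_D-w_{D^{\setminus i}}\|_2\le\beta$ for all $D$ and $i$.

Replacing $r$ margin vectors then moves the output by at most $2r\beta$. Throughout, we assume
$$d\ge3,\qquad 0<\gamma\le\tfrac18,\qquad 0<\varepsilon\le\varepsilon_0,\qquad \gamma\varepsilon n\ge1,\tag{4}$$
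where $\varepsilon_0$ is a sufficiently small absolute constant. We write
$$\Lambda=\min\{\log d,\ \gamma\varepsilon n\}.$$
The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### A. Lower Bound for Every Convex Regularizer

*Theorem 1:* Assume (4). For every $\mathcal R$ and $k$ as in Definition 2, if $(\mathcal R,k)$-FREL is $\varepsilon$-accurate and has stability bound $\beta$, then
$$\beta\ge\frac{c\sqrt\Lambda}{\gamma^2\varepsilon n}.$$

*Proof:* See Appendix A.

*Remark 1:* Informally, an accurate regularizer has a total curvature of order $\varepsilon$ to spend on $\log d$ binary choices among features. Some choice is therefore nearly free, and a few samples can move much weight between two groups of features. Such a move may be short in Euclidean norm, because the groups may be large. The proof uses the remaining samples to tie the move to a single weight.

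*Remark 2:* No sampling rate improves the order of the best bound. This is consistent with [1, Thm. 3], where the sampling rate multiplies the stability bound of a base algorithm that has only $k$ samples.

### B. An Optimal Regularizer

*Theorem 2:* Assume (4). For each fixed $\xi\in[-1,1]^d$, and in particular for $\xi=0$, the algorithm $D\mapsto w_D(\xi)$ is $\varepsilon$-accurate and has stability bound
$$\beta=\frac{e\sqrt\Lambda}{\gamma^2\varepsilon n}.$$

*Proof:* See Appendix B.

### C. Stability of the Perturbed Ensemble

*Theorem 3:* Assume (4). The algorithm $D\mapsto\bar w_D$ is $\varepsilon$-accurate and has stability bound
$$\beta=\frac{4\pi}{\gamma^2\varepsilon n}.$$
Algorithm 1 is $\varepsilon$-accurate for every draw. For each fixed $D$ and $i$, with the same draw used on both training sets,
$$\left(\mathbb E\big\|w_D^{(m)}-w_{D^{\setminus i}}^{(m)}\big\|_2^2\right)^{1/2}\le\frac{\sqrt{16\pi^2+e^2\Lambda/m}}{\gamma^2\varepsilon n}.\tag{5}$$

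*Proof:* See Appendix C.

*Remark 3:* For linear objectives, averaging perturbed minimizers is equivalent to using a suitable convex regularizer [14]. Theorems 1 and 3 show that, for the log loss and large $\Lambda$, no convex regularizer can even match the guarantees of the average.

### D. Lower Bound for Arbitrary Algorithms

*Theorem 4:* Assume (4). Every $\varepsilon$-accurate algorithm with stability bound $\beta$ satisfies $\beta\ge c/(\gamma^2\varepsilon n)$.

*Proof:* See Appendix D.

*Remark 4:* If a randomized algorithm satisfies Definitions 1 and 3 in expectation, then its mean output satisfies them by Jensen's inequality. In this sense, Theorem 1 also covers ensembles of finitely many uniformly drawn subsamples, and Theorem 4 covers all randomized algorithms.

## IV. Comparison of the Bounds

The table lists stability bounds at accuracy $\varepsilon$ under (4), in units of $1/(\gamma^2\varepsilon n)$.

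| Method | Stability |
|---|---|
| L2 term added to (1), analyzed as in [1, Thm. 1] | $O(\sqrt d)$ |
| Best convex regularizer and subsample size | $\Theta(\sqrt\Lambda)$ |
| Algorithm 1, in the sense of (5) | $O(\sqrt{1+\Lambda/m})$ |
| Best algorithm, attained by $\bar w_D$ | $\Theta(1)$ |

About $\log d$ perturbed members thus give the optimal order in mean square. If a bound must hold for every $d$, then for fixed $\gamma$ and $\varepsilon$ the second row gives $\Theta(n^{-1/2})$ and the last gives $\Theta(n^{-1})$.

The results have three limitations. First, the constants in Theorem 1 are very small, so the separation is asymptotic. Second, the outputs in Theorems 2 and 3 need not be sparse. Third, all bounds concern the margin-vector model of Section II-A. If neighbors are recomputed and a deletion alters $r$ margin vectors, the upper bounds must be multiplied by $2r$.

## V. Conclusion

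For the L1-penalized log loss under (4), the factor $\sqrt d$ in the analysis of FREL can be lowered to $\sqrt{\min\{\log d,\gamma\varepsilon n\}}$ by changing the regularizer. No convex regularizer or sampling rate lowers its order further. Averaging over perturbed regularizers removes the factor and is optimal. We leave open whether a single nonconvex regularizer can do the same, and how many fixed convex regularizers an ensemble needs to reach the optimal order on all training sets simultaneously.

## Appendix A: Proof of Theorem 1

Replace $w$ by $\gamma w$ and $z_i$ by $z_i/\gamma$, and transform $\mathcal R$ accordingly. The penalty in (1) becomes $\|w\|_1$, and margins satisfy $\|z_i\|_\infty\le Z:=1/\gamma$, where $Z\ge8$. In these units, we must prove
$$\beta\ge c\sqrt\Lambda\,Z/(\varepsilon n).$$
Every accurate output has $\|w_D\|_1\le\log2+\varepsilon\le1$.

Let $\mathbf 1$ be the all-ones vector, and let $e_j$ be the $j$th unit vector. Put $\rho=(\log2)/3\approx0.231$, so that $L'(-3\rho)=1/3$ and $L'(-6\rho)=1/5$. Define
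$$B_L(t,t')=L(t)-L(t')-L'(t')(t-t').$$
When $t$ and $t'$ are bounded by an absolute constant,
$$c(t-t')^2\le B_L(t,t')\le(t-t')^2.\tag{6}$$

### A. Consequences of Accuracy

*Lemma 1:* Let $0\le\kappa\le1$. Suppose that $z_i(j)=-3$ for all $i$, and that every other feature has mean margin $-3(1-\kappa)$. Let $z$ be the mean margin vector. Then $|z^Tw_D+3\rho|\le C\sqrt\varepsilon$. If $\kappa=1000\varepsilon$, then $\|w_D-\rho e_j\|_1\le\rho/100$.

*Proof:* By Jensen's inequality,
$$\begin{aligned}L_D(w)-L_D(\rho e_j)&\ge B_L(z^Tw,-3\rho)+\|w\|_1+z^Tw/3\\&\ge B_L(z^Tw,-3\rho)+\kappa\sum_{l\ne j}|w(l)|.\end{aligned}$$
At $w=w_D$, the left side is at most $\varepsilon$, and (6) gives the first claim. If $\kappa=1000\varepsilon$, the last sum is at most $0.001$. Hence $\|w_D-\rho e_j\|_1\le0.002+C\sqrt\varepsilon\le\rho/100$. ∎

From now on, $\kappa=1000\varepsilon$. Let $w[z]$ be the output when all $n$ margins equal $z$. All subsamples then have the same convex objective, so $w[z]$ minimizes $L(z^Tw)+\mathcal R(w)$. Thus
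$$-L'(z^Tw[z])\,z\in\partial\mathcal R(w[z]).\tag{7}$$
In particular, $w[0]$ minimizes $\mathcal R$, and accuracy gives $\|w[0]\|_1\le\varepsilon$. We normalize $\min\mathcal R=0$.

*Lemma 2:* For all $w$, we have $\mathcal R(w)\ge(\|w\|_1-1)/8$. Moreover,
$$\|w_{D(I)}\|_1\le7+8X_I,\qquad X_I:=\frac1k\sum_{i\in I}|z_i^Tw[0]|.\tag{8}$$

*Proof:* We may assume $\|w\|_1\ge1$. Choose $z\in\{-3,3\}^d$ with $z^Tw=-3\|w\|_1$. By (7) and $\|w[z]\|_1\le1$,
$$\mathcal R(w)\ge3L'(-3)(\|w\|_1-1)\ge(\|w\|_1-1)/8.$$
Comparison with $w[0]$ in (2) gives $\mathcal R(w_{D(I)})\le\log2+X_I$, and (8) follows. ∎

The next lemma shows that the subsamples cannot be too small.

*Lemma 3:* $\Lambda\le C(1+\varepsilon k/Z)$.

*Proof:* This is immediate if $k>n/2$, so let $k\le n/2$. Put $r=\lceil3\kappa n/Z\rceil\le3001\varepsilon n/Z$. Choose a feature $J$ uniformly, and set $A_J=\emptyset$. For each $j\ne J$, independently choose a uniform $r$-element set $A_j\subseteq\{1,\dots,n\}$. Set
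$$z_i(j)=-3+(3\kappa n/r)\,\mathbb I(i\in A_j).$$
These margins are bounded by $Z$, and Lemma 1 gives $w_D(J)\ge0.99\rho$.

Fix $I$, and call $j$ clean if $A_j\cap I=\emptyset$. Each $j\ne J$ is clean independently, with probability
$$q\ge(1-2r/n)^k\ge e^{-4rk/n}.$$
Given the subsample, $J$ is uniform among the clean features. Their number $N$ has the law of $1+\mathrm{Bin}(d-1,q)$, so $\mathbb E(1/N)\le1/(dq)$. By (8),
$$\mathbb E\,w_{D(I)}(J)\le\mathbb E\big[\|w_{D(I)}\|_1/N\big]\le7/(dq)+8\,\mathbb EX_I.$$
The average of $X_I$ over $I$ is at most $(3+3\kappa)\|w[0]\|_1\le6\varepsilon$. Therefore $0.99\rho\le7/(dq)+48\varepsilon$, which yields $\log d\le C+4rk/n\le C(1+\varepsilon k/Z)$. ∎

### B. A Nearly Flat Segment of the Regularizer

*Lemma 4:* Let $T\ge64$ be an integer with $2^T<d$, and put $\delta=\varepsilon/T$. There are points $w^*,a,b$ of L1 norm at most $33$, a subgradient $g\in\partial\mathcal R(w^*)$, and a vector $y\in[-1,1]^d$ such that
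$$\|g-\mathbf 1\|_\infty\le C\sqrt\varepsilon,\qquad|g^Tw^*-\rho|\le C\sqrt\varepsilon,\tag{9}$$
$$b(1)-a(1)=\rho/\sqrt T,\qquad y^T(b-a)\ge1/40.\tag{10}$$
In addition, the function $B(w)=\mathcal R(w)-\mathcal R(w^*)-g^T(w-w^*)\ge0$ satisfies
$$B(w)+\big(g^T(w-w^*)\big)^2\le C\delta\quad\text{for }w\in\{a,b\}.\tag{11}$$

*Proof:* *Step 1: An auxiliary function.* Let $\bar z=-3\cdot\mathbf 1$. Let $F(w)$ be $L(\bar z^Tw)+\mathcal R(w)$ minus its minimum value, and put $G=F+F^2$. Both functions are nonnegative, convex, and lower semicontinuous.

The subtracted minimum is at most $L(3)$, so Lemma 2 gives $\|w\|_1\le32+8F(w)$. Consequently,
$$G(w)-\tau^Tw\ge G(w)/2-32\|\tau\|_\infty\quad\text{if }\|\tau\|_\infty\le1/16.\tag{12}$$
In particular, if $\|\tau\|_\infty\le C\varepsilon$ and $G(w)-\tau^Tw\le C\varepsilon$, then $G(w)\le C\varepsilon$ and $\|w\|_1\le33$. This applies to all the minimizers chosen below.

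Let $z^{(j)}$ equal $-3$ at feature $j$ and $-3(1-\kappa)$ elsewhere, and put $w_j=w[z^{(j)}]$. On the unit L1 ball, the objectives for $z^{(j)}$ and $\bar z$ differ by at most $3\kappa$. Both $w_j$ and $w[\bar z]$ lie in that ball, so $F(w_j)\le6\kappa$. With Lemma 1, we obtain
$$G(w_j)\le12\kappa,\qquad\|w_j-\rho e_j\|_1\le\rho/100.\tag{13}$$

*Step 2: A potential on a binary tree.* Label $2^T$ features other than feature 1 by the sign vectors $\sigma\in\{-1,1\}^T$. Let $y_t$ equal $\sigma_t$ at feature $\sigma$ and zero at unlabeled features. Put $S=480\kappa$, $s=S/T$, and $h=2176S$. For $\theta\in\mathbb R^T$ with $\|\theta\|_1\le S$, define
$$W(\theta,u)=\inf\Big\{G(w)-\sum_t\theta_ty_t^Tw:\ w(1)=\rho u\Big\}.$$
This function is convex in $u$. By (12), the infimum is attained whenever it is finite.

For $u\in[0.01,0.99]$, the segment from any $w_\sigma$ to $w_1$ contains a feasible point. Thus (12) and (13) give
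$$-32S\le W(\theta,u)\le2S.\tag{14}$$
If also $u\le3/4$, that point has coefficient at least $0.24$ on $w_\sigma$. It then satisfies $\sigma_ty_t^Tw\ge0.23\rho\ge1/20$ for every $t$. Hence
$$W(s\sigma,u)\le12\kappa-S/20=-S/40.$$

Define the potential
$$\Psi(\theta)=\max_{1/4\le u\le3/4}\ \big[W(\theta,u)-h(u-1/2)^2\big].$$
We have $\Psi(0)\ge0$ and $\Psi(s\sigma)\le-S/40$ for every $\sigma$. Starting from $\theta=0$, set the coordinates to independent uniform values $\pm s$, one at a time. In $T$ steps, the potential drops by at least $S/40$. So there are an index $t$ and a partial assignment $\theta$, with $\theta_t=0$, such that
$$\Psi(\theta)-\tfrac12\big[\Psi(\theta+se_t)+\Psi(\theta-se_t)\big]\ge s/40.$$
Let $u^*$ attain $\Psi(\theta)$. By (14), $|u^*-1/2|\le1/8$. Using $u^*$ as a candidate in the other two maxima gives
$$W(\theta,u^*)-\tfrac12\big[W(\theta+se_t,u^*)+W(\theta-se_t,u^*)\big]\ge s/40.\tag{15}$$

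*Step 3: Two near-minimizers.* Put $\mu=2h(u^*-1/2)$. The maximality of $u^*$ gives
$$W(\theta,u)\le W(\theta,u^*)+\mu(u-u^*)+h(u-u^*)^2\tag{16}$$
on $[1/4,3/4]$. The convex function $W(\theta,\cdot)$ has a subgradient at the interior point $u^*$, and (16) forces it to equal $\mu$. Therefore a point $w^*$ attaining $W(\theta,u^*)$ globally minimizes $G(w)-\tau^Tw$, where
$$\tau=\sum_l\theta_ly_l+(\mu/\rho)e_1,\qquad\|\tau\|_\infty\le C\varepsilon.$$
Write $E(w)=G(w)-G(w^*)-\tau^T(w-w^*)\ge0$.

Let $a_\pm$ attain $W(\theta\pm se_t,u^*)$. Then (15) reads
$$s\,y_t^T(a_+-a_-)\ge s/20+E(a_+)+E(a_-).$$
Thus $y_t^T(a_+-a_-)\ge1/20$ and $E(a_\pm)\le66s$.

Let $b$ attain $W(\theta,u^*+T^{-1/2})$. Since $T^{-1/2}\le1/8$, (16) gives $E(b)\le h/T$. For some $a\in\{a_+,a_-\}$, we have $|y_t^T(b-a)|\ge1/40$. Choosing the sign in $y=\pm y_t$ gives (10), and $E(a),E(b)\le C\delta$.

*Step 4: Return to $\mathcal R$.* Put $\tau'=\tau/(1+2F(w^*))$. For $w$ with $F(w)<\infty$, put $\Delta F=F(w)-F(w^*)$. For $0<x\le1$, convexity gives $F(w^*+x(w-w^*))\le F(w^*)+x\Delta F$. Inserting this in $E\ge0$ and letting $x\downarrow0$ shows that $\Delta F\ge\tau'^T(w-w^*)$. Hence $\tau'\in\partial F(w^*)$, and
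$$g:=\tau'-L'(\bar z^Tw^*)\bar z\in\partial\mathcal R(w^*).$$
Direct expansion gives
$$\Delta F-\tau'^T(w-w^*)=B(w)+B_L(\bar z^Tw,\bar z^Tw^*),$$
$$E(w)=(1+2F(w^*))\big[B(w)+B_L(\bar z^Tw,\bar z^Tw^*)\big]+(\Delta F)^2.$$
For $w\in\{a,b\}$, the second identity and (6) bound $B(w)$, $(\bar z^T(w-w^*))^2$, and $(\Delta F)^2$ by $C\delta$. The first identity then gives $|\tau'^T(w-w^*)|\le C\sqrt\delta$. This proves (11).

Finally, (7) implies $B_L(\bar z^Tw^*,\bar z^Tw[\bar z])\le F(w^*)\le C\varepsilon$. By (6) and the case $\kappa=0$ of Lemma 1, $\bar z^Tw^*=-3\rho+O(\sqrt\varepsilon)$. This proves (9). ∎

### C. Two Nearby Training Sets

*Lemma 5:* If $T$ is as in Lemma 4 and $T\le\varepsilon k/Z$, then $\beta\ge c\sqrt T\,Z/(\varepsilon n)$.

*Proof:* The hypothesis says that $Z/k\le\delta$. We use a large absolute constant $K$, which is fixed before $\varepsilon_0$. Until the last display, $c$ and $C$ do not depend on $K$.

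*Step 1: Construction.* We use three kinds of nonzero margins. The first balances the subgradient $g$. Put
$$z_0=-6g,\qquad q_0=\frac1{6L'(z_0^Tw^*)}.$$
By (9), $\|z_0\|_\infty\le8$ and $q_0=5/6+O(\sqrt\varepsilon)$. Also, $q_0L'(z_0^Tw^*)z_0=-g$.

The second kind ties $w(1)$ to $y^Tw$. Choose $A$ and $A'$ so that
$$v=e_1-Ay-A'g\quad\text{satisfies}\quad v^Ta=v^Tb=0.\tag{17}$$
The determinant of this linear system is
$$(y^Ta)\,g^T(b-a)-(g^Ta)\,y^T(b-a).$$
It is bounded away from zero by (9)–(11), so the solution exists and $|A|,|A'|\le C$. Moreover,
$$A=\frac{\rho/\sqrt T-A'g^T(b-a)}{y^T(b-a)}\ge\frac c{\sqrt T},\tag{18}$$
because $|g^T(b-a)|\le C\sqrt{\varepsilon/T}$. Put $v'=v/\max\{1,\|v\|_\infty\}$.

The third kind pushes $y^Tw$ up or down. Fix an absolute constant $C_0$ with $C_0g^Tw\ge|y^Tw|$ for $w\in\{a,b\}$, and put
$$f_\pm=(C_0g\mp y)/(2C_0+1).$$
Then $\|f_\pm\|_\infty\le1$, $f_+^Tb\ge0$, and $f_-^Ta\ge0$.

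Let $r=\lceil K\delta n/Z\rceil\le(K+1)\delta n/Z$. The training set $D^\pm$ consists of

- $\lfloor q_0n\rfloor$ copies of $z_0$;
- $\lfloor n/20\rfloor$ copies each of $v'$ and $-v'$;
- $r$ copies of $Zf_\pm$;
- zeros in the remaining positions.

The counts fit for small $\varepsilon$, and the two sets differ in $r$ positions. Let $w^\pm$ be their outputs.

*Step 2: The subsample objective.* Put $Q(w)=|g^T(w-w^*)|+|v^Tw|$. At their nominal frequencies $q_0$, $1/20$, $1/20$, the margins $z_0,v',-v'$ and the regularizer give the following objective, up to a constant:
$$\Phi(w)=B(w)+q_0B_L(z_0^Tw,z_0^Tw^*)+\tfrac1{20}\big[B_L(v'^Tw,0)+B_L(-v'^Tw,0)\big].$$
By (6), $\Phi(w)\ge cQ(w)^2$ when $\|w\|_1\le33$. By (11) and (17), $\Phi(w)+Q(w)^2\le C\delta$ for $w\in\{a,b\}$.

Draw a uniform $k$-element subsample of $D^+$. Let $\zeta$ be the largest deviation of those three frequencies from their nominal values. Let $\hat\omega$ be $Z$ times the frequency of the third kind, and put $\omega=\mathbb E\hat\omega=Zr/n$. The hypergeometric variance formula gives
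$$\mathbb E\zeta^2\le C/k\le C\delta,\qquad K\delta\le\omega\le(K+1)\delta,\qquad\operatorname{Var}\hat\omega\le\omega Z/k\le\omega\delta.\tag{19}$$
Since $L$ is 1-Lipschitz, the objective (2) equals, up to a constant,
$$\Phi(w)+N(w)+\hat\omega\,L(Zf_+^Tw)/Z,\qquad|N(w)|\le6\zeta Q(w).\tag{20}$$

Its minimizer $\hat w$ satisfies $\|\hat w\|_1\le7+8\varepsilon(8+\hat\omega)\le8+\hat\omega$, by (8). Define $\tilde w=\hat w$ if $\hat\omega\le1$, and $\tilde w=b$ otherwise. Then $\|\tilde w\|_1\le33$. Since $w^+=\mathbb E\hat w$, (19) gives, for small $\varepsilon$,
$$\|w^+-\mathbb E\tilde w\|_1\le42\,\mathbb E\hat\omega^2\le\delta.\tag{21}$$

*Step 3: Locating the outputs.* Put $Y=[L(Zf_+^T\tilde w)-L(Zf_+^Tb)]/Z$, so that $|Y|\le66$. The value of (20) at $\tilde w$ is at most its value at $b$. Bounding the terms $\zeta Q$ by the arithmetic–geometric mean inequality, we obtain
$$cQ(\tilde w)^2+\hat\omega Y\le C(\delta+\zeta^2).$$
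Taking expectations and using (19) gives
$$c\,\mathbb EQ(\tilde w)^2+\omega\,\mathbb EY\le C\sqrt{\omega\delta}.$$
Hence $\mathbb EY\le C/\sqrt K$ and $\mathbb EQ(\tilde w)^2\le CK\delta$.

By convexity, $Y\ge L'(Zf_+^Tb)\,f_+^T(\tilde w-b)$, and $L'(Zf_+^Tb)\ge1/2$. Together with (21) and the convexity of $Q$, this gives
$$Q(w^+)\le C\sqrt{K\delta},\qquad f_+^T(w^+-b)\le C/\sqrt K.$$
The same argument for $D^-$, with $a$ in place of $b$, gives
$$Q(w^-)\le C\sqrt{K\delta},\qquad f_-^T(w^--a)\le C/\sqrt K.$$
By the definition of $f_\pm$, (10), and (11),
$$y^T(w^+-w^-)\ge1/40-C/\sqrt K-C\sqrt{K\delta}\ge1/80,$$
once $K$ is large and $\varepsilon_0$ is small. Now (17) and (18) yield
$$w^+(1)-w^-(1)\ge A/80-C\sqrt{K\varepsilon/T}\ge c/\sqrt T.$$
The left side is at most $2r\beta$. Therefore
$$\beta\ge\frac c{r\sqrt T}\ge\frac{c\sqrt T\,Z}{\varepsilon n}.\qquad∎$$

### D. Completion of the Proof

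Let $T=\lfloor\min\{\log_2(d-1),\varepsilon k/Z\}\rfloor$. By Lemma 3 and $\Lambda\le\log d$, we have $\Lambda\le C(1+T)$. If $T\ge64$, Lemma 5 proves the theorem. Otherwise $\Lambda\le C$, and the claim follows from Theorem 4, which is proved independently in Appendix D. ∎

## Appendix B: Proof of Theorem 2

We return to the original units. Comparison with $w=0$ gives $(\gamma-\eta)\|w_D(\xi)\|_1\le\log2$, so $\|w_D(\xi)\|_1\le1/\gamma$. A minimizer $w^\circ$ of $L_D$ satisfies the same norm bound. Comparison with $w^\circ$ in (3) gives
$$L_D(w_D(\xi))-L_D(w^\circ)\le2\lambda/\gamma^2+2\eta/\gamma=\varepsilon.$$

Put $\Delta=w_D(\xi)-w_{D^{\setminus i}}(\xi)$. For $1<p\le2$, the function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex with respect to $\|\cdot\|_p$ [17]. Also, $\|\Delta\|_1\le d^{1-1/p}\|\Delta\|_p\le e\|\Delta\|_p$. Adding the strong convexity inequalities at the two minimizers, as in [2], gives
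$$2\lambda\left(\|\Delta\|_2^2+\frac{\|\Delta\|_1^2}{e^2\log d}\right)\le\frac{|z_i^T\Delta|}n\le\frac{\|\Delta\|_1}n.\tag{22}$$
The left side is at least $4\lambda\|\Delta\|_2\|\Delta\|_1/(e\sqrt{\log d})$. Hence $\|\Delta\|_2\le e\sqrt{\log d}/(\gamma^2\varepsilon n)$.

Since $\|\Delta\|_1\le2/\gamma$, (22) also gives $\|\Delta\|_2\le2\sqrt{\gamma\varepsilon n}/(\gamma^2\varepsilon n)$. The two estimates prove the theorem. ∎

## Appendix C: Proof of Theorem 3

Both accuracy claims follow from Theorem 2 and the convexity of $L_D$.

Let $V_D(\xi)=\min_wH_D(w,\xi)$. The minimizer is unique and lies in the L1 ball of radius $1/\gamma$. Hence $V_D$ is Lipschitz and is differentiable on $(-1,1)^d$, with $\nabla V_D(\xi)=\eta\,w_D(\xi)$. On that ball, $|H_D-H_{D^{\setminus i}}|\le1/(\gamma n)$. Therefore $U=V_D-V_{D^{\setminus i}}$ satisfies $|U|\le1/(\gamma n)$.

The density $\cos^2(\pi x/2)$ vanishes at $\pm1$. Integration by parts in coordinate $j$ thus gives
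$$\eta\big(\bar w_D(j)-\bar w_{D^{\setminus i}}(j)\big)=\mathbb E\,\partial_jU(\xi)=\pi\,\mathbb E\big[U(\xi)\tan(\pi\xi(j)/2)\big].$$
The variables $\tan(\pi\xi(j)/2)$ are independent and centered, with second moment $\int_{-1}^1\sin^2(\pi x/2)\,dx=1$. They are therefore orthonormal, and Bessel's inequality gives
$$\eta\,\|\bar w_D-\bar w_{D^{\setminus i}}\|_2\le\pi(\mathbb EU^2)^{1/2}\le\frac\pi{\gamma n}.$$
Substituting $\eta=\gamma\varepsilon/4$ proves the first bound.

With $\Delta(\xi)=w_D(\xi)-w_{D^{\setminus i}}(\xi)$, independence gives
$$\mathbb E\Big\|\frac1m\sum_t\Delta(\xi_t)\Big\|_2^2\le\|\mathbb E\Delta\|_2^2+\frac1m\mathbb E\|\Delta\|_2^2.$$
The first bound and Theorem 2 now imply (5). ∎

## Appendix D: Proof of Theorem 4

Use the units and the notation $Z,\rho,B_L$ of Appendix A. Put $r=\lceil100\varepsilon n/Z\rceil\le101\varepsilon n/Z$ and $q=r/n\le13\varepsilon$. Let $D$ consist of $n-r$ copies of $-3(e_1+e_2)$ and $r$ copies of $(100\varepsilon/q)e_2$. All margins are bounded by $Z$.

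Put $M=w(1)+w(2)$ and $M_q=\frac13\log(2-3q)$, so that $(1-q)L'(-3M_q)=1/3$. Using $L(t)\ge\log2+t/2$ for the last $r$ samples, we obtain
$$\begin{aligned}L_D(w)-L_D(M_qe_1)&\ge(1-q)B_L(-3M,-3M_q)+\|w\|_1-M+50\varepsilon w(2)\\&\ge(1-q)B_L(-3M,-3M_q)+50\varepsilon|w(2)|.\end{aligned}$$
An accurate output therefore has $|w(2)|\le0.02$ and, by (6), $M=\rho+O(\sqrt\varepsilon)$. In particular, $w(1)\ge0.2$.

Exchanging features 1 and 2 changes only $r$ margins and forces $|w(1)|\le0.02$. Thus $2r\beta\ge0.18$, and $\beta\ge cZ/(\varepsilon n)$. In the original units, this is $\beta\ge c/(\gamma^2\varepsilon n)$. ∎
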